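# Decentralized Multi-Task Online Optimization Under Random Link Failures: A Classification of Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task optimization, neighboring agents are tied by pairwise constraints. Existing guarantees under link failures require convexity, although many motivating constraints are nonconvex or discrete. We ask how the attainable performance depends on the type of constraint, and we answer for every family of pairwise constraints on a finite decision set. Let $T$ be the horizon and $q$ the packet delivery probability. On large networks, the minimax value of the larger of per-agent regret and per-edge violation has, up to logarithms, only three possible orders. It is $\sqrt T$ if the constraints couple nothing, $T^{2/3}q^{-1/3}$ if they can express mutual exclusion, and $\sqrt{T/q}$ otherwise. Our algorithms attain these orders with $O(\sqrt T)$ regret per agent, independently of the network and of $q$. The lower bounds hold with unlimited computation and packet size. Among symmetric constraints that always allow agreement, the exponent $1/2$ is attainable exactly for proximity constraints on a line.

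## I. Introduction

In online optimization, decisions are made before their costs are known and are compared with the best fixed decision in hindsight. In the decentralized multi-task version [2], each agent has its own costs and its own decision, and every edge of the network imposes a constraint on its endpoints.

Such constraints can only be met by communicating, and packets may be lost. Yan and Cao [1] studied this difficulty for convex problems and reported $O(\sqrt T)$ regret and $O(T^{3/4})$ violation. They motivate the model with proximity constraints, shared budgets, separated arrival times and collision avoidance. The last two are nonconvex, and convexity is lost for all four once decisions are discrete. This raises a question: *without convexity, which pairwise constraints can a network still learn at the rate $\sqrt T$?* On a fixed network one can send all costs to a center, at a price that grows with the diameter. We therefore ask for guarantees that deteriorate only logarithmically with the network size.

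Earlier work does not settle this. For convex problems, square-root regret and nearly square-root violation are now known in distributed [3] and centralized [4] settings. The closest work on discrete decisions is by Raginsky and Nedić [5], whose objective includes a sufficiently strong entropy penalty. Offline packing and covering problems can be approximated locally by cutting the network into clusters [6].

Classifications by constraint type are known for other questions. Gutin et al. [7], Takhanov [8], and Kolmogorov and Živný [9] separated the polynomial from the NP-hard cases of the offline problem. Butti and Dalmau [10] classified constraint satisfaction in anonymous networks. None of these classifications concerns regret.

This paper gives the classification for decentralized online optimization. The deciding property is whether the constraints can express *mutual exclusion*, the rule that two agents may not both take a given action. Mutual exclusion makes the offline problem NP-hard. We show that it is also an unconditional obstacle to learning at the rate $\sqrt T$, and that it is the only one.

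Without mutual exclusion, the actions of each agent have a hidden order, and one shared random number coordinates the whole network. With it, the constraints can force agents to hold a long codeword whose content is revealed faster than it can be propagated.

Several tools are borrowed. The algorithm uses the exponential potential of [4], interleaved learners for delay [11], entropic regularization of marginals as in [12], and threshold rounding as in [13]. The lower bound uses assignment testers [14] and expander replacement [15]. Fleming and Yoshida [16] previously used probabilistically checkable proofs to obtain unconditional sensitivity and locality bounds.

*Notations:* $[n]=\{1,\dots,n\}$. For $S\subseteq\mathcal X^n$, $S_C$ is its projection onto the coordinates $C$. For a distribution $\nu$, $\nu_i$ is its $i$th marginal. $\mathrm{KL}(\mu)$ is the relative entropy of $\mu$ with respect to the uniform distribution on $\mathcal X$, and $h=\ln|\mathcal X|$. Implied constants depend only on the decision set and the constraint family.

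## II. Exclusion-Free Scenario

### A. Problem Formulation

Fix a finite decision set $\mathcal X$ with $|\mathcal X|\ge2$ and a family $\Gamma$ of nonempty binary relations on $\mathcal X$. An *instance* is a graph $([n],\mathcal E)$ in which each edge carries one or more relations from $\Gamma$, in either direction. Let $g_{ij}(x_i,x_j)$ be $0$ if all relations on edge $(i,j)$ hold, and $1$ otherwise. The feasible set $S\subseteq\mathcal X^n$ is required to be nonempty.

In slot $t\in[T]$, where $T\ge2$, agent $i$ chooses $x_i^{(t)}$, observes $f_i^{(t)}:\mathcal X\to[-1,1]$, and sends a packet to each neighbor. A packet from $j$ to $i$ is lost with probability $p_{ij}$, independently of everything else. We assume
$$q_{ij}:=1-\max\{p_{ij},p_{ji}\}\ge q>0.$$
The costs are fixed in advance but unknown. The agents know the instance, $T$ and the failure probabilities, and they share a random seed. Packet size and computation are unrestricted.

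As in [1], define
$$\mathrm{Reg}=\sum_{t,i}f_i^{(t)}(x_i^{(t)})-\min_{x\in S}\sum_{t,i}f_i^{(t)}(x_i),\qquad \mathrm{Vio}_{ij}=\sum_t g_{ij}(x_i^{(t)},x_j^{(t)}).$$
Since $g_{ij}\ge0$, violations do not cancel across slots. Put
$$J=\max\Big\{\mathbb E\,\mathrm{Reg}/n,\ \max_{(i,j)\in\mathcal E}\mathbb E\,\mathrm{Vio}_{ij}\Big\}.$$
The minimax value of an instance is the infimum over algorithms of the supremum of $J$ over costs. Let $J_\Gamma(N,T,q)$ be the supremum of this value over instances with at most $N$ agents and over all admissible failure probabilities.

A *gadget* is an instance together with functions $c_i:\mathcal X\to\mathbb R$ and a list of distinct agents called terminals. It *expresses* the projection onto the terminals of the set of minimizers of $\sum_i c_i(x_i)$ over $S$. Expressible relations are closed under three operations:

- **(E1)** Projection: drop terminals.
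- **(E2)** Keeping the tuples that optimize a sum of one-variable functions: add a small multiple of this sum to the costs. This includes restricting variables to subsets, provided some tuple survives.
- **(E3)** Conjunction, provided the result is nonempty: glue the gadgets at their terminals and add their costs.

We call $\Gamma$ *exclusive* if it expresses $\{(a,a),(a,b),(b,a)\}$ for some $a\ne b$, and *exclusion-free* otherwise. We call it *decoupled* if each of its relations is a Cartesian product. Decoupled families express only products, so they are exclusion-free.

### B. Algorithm Development

Say that $x\in S$ *contains* the pair $(i,a)$ if $x_i=a$. The *conflict graph* of an instance has the vertices $(i,a)$ with $a\in S_i$. Two vertices are adjacent if no $x\in S$ contains both.

The instance is *ordered* if its conflict graph has a transitive orientation $\prec$. The vertices of one agent form a clique, so $\prec$ then orders each $S_i$ linearly. For $\xi\in(0,1)$, the *$\xi$-quantile* of a distribution on $S_i$ is the least action whose cumulative probability is at least $\xi$.

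The algorithm uses groups of agents. Each group $C$ has a leader and an integer latency $\theta_C\ge1$, the number of slots allowed for a message between the leader and a member. In this section the groups are the edges, and
$$\theta_{\{i,j\}}=\lceil 2q_{ij}^{-1}\ln(nT)\rceil .$$
Every message is repeated in that many consecutive packets, so no acknowledgments are needed.

Leaders publish feasible plans ahead of time, while agents react to their own costs immediately. Disagreement with a plan has a price that grows exponentially with past disagreement.

Both sides use one learning rule. Consider $L$ rounds and a set $\Omega\subseteq\mathcal X^I$. In round $s$, coordinate $i$ receives a loss $\ell_i^{(s)}:\mathcal X\to\mathbb R$, for which a bound $w_i^{(s)}>0$ is known beforehand. The rule chooses the following distribution on $\Omega$:
$$\nu^{(s)}\in\arg\min_\nu\sum_{i\in I}\Big[\sum_{s'<s}\langle \ell_i^{(s')},\nu_i\rangle+w_i^{(s)}\sqrt{L/h}\;\mathrm{KL}(\nu_i)\Big].\tag{1}$$

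**Algorithm 1.** Draw one shared uniform $\xi\in(0,1)$ and set $B_C=12\sqrt{2\theta_CTh}$. For $t\le\theta_C$ and $i\in C$, let $\epsilon_{Ci}^{(t)}$, $Q_{Ci}^{(t)}$ and $\pi_{Ci}^{(t)}$ be zero, and let $\lambda_{Ci}^{(t)}=1/(nB_C)$.

1. For each $\theta_C<t\le T$, at the start of slot $t-\theta_C$, the leader of $C$ computes a plan $\nu_C^{(t)}$ on $S_C$ and sends its marginals $\nu_{Ci}^{(t)}$ to the members. It runs a separate copy of (1) for each residue of $t$ modulo $2\theta_C$, with losses $-\pi_{Ci}^{(t)}$ and bounds $2\lambda_{Ci}^{(t-2\theta_C)}$.
2. At the start of slot $t$, agent $i$ computes $\mu_i^{(t)}$ on $S_i$ by (1), with losses $f_i^{(t)}+\sum_{C\ni i}\pi_{Ci}^{(t)}$ and bounds $1+2\sum_{C\ni i}\lambda_{Ci}^{(t-1)}$.
3. For each $C\ni i$ with $t>\theta_C$, the agent sets
$$\epsilon_{Ci}^{(t)}=\tfrac12\|\mu_i^{(t)}-\nu_{Ci}^{(t)}\|_1,\qquad Q_{Ci}^{(t)}=Q_{Ci}^{(t-1)}+\epsilon_{Ci}^{(t)},$$
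$$\lambda_{Ci}^{(t)}=\frac{e^{Q_{Ci}^{(t)}/B_C}}{nB_C},\qquad \pi_{Ci}^{(t)}(a)=\lambda_{Ci}^{(t)}\,\mathbf 1\{\mu_i^{(t)}(a)>\nu_{Ci}^{(t)}(a)\},$$
and sends $\lambda_{Ci}^{(t)}$ and $\pi_{Ci}^{(t)}$ to the leader.
4. The agent plays the $\xi$-quantile of $\mu_i^{(t)}$.

Rule (1) uses only earlier losses. Feedback for slot $t$ is due before slot $t+\theta_C$, which is when the same copy is next used. If a message is late, its recipient may act arbitrarily.

### C. Main Results

**Proposition 1.** *If $\Gamma$ is exclusion-free, then every instance is ordered.*

The proof is in Appendix A. The proposition reworks, for pairwise constraints, the structure behind the offline dichotomies. Takhanov [8] uses the perfectness of a closely related graph, and mutual exclusion plays the role of the soft self-loops of [9]. We claim no new offline result.

**Theorem 1.** *On every ordered instance, Algorithm 1 satisfies*
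$$\mathbb E\,\mathrm{Reg}\le n\big(\tfrac32\sqrt{Th}+3\big),\qquad \mathbb E\,\mathrm{Vio}_{ij}=O\Big(\sqrt{T/q_{ij}}\,\log^{3/2}(nT)\Big)\quad\text{for all }(i,j)\in\mathcal E.$$

**Remark 1.** Unlike the bound in [1], the regret bound contains no failure probabilities. The violation bound of an edge involves only that edge's reliability. Neither bound involves degrees or the diameter.

### D. Performance Analysis

The next three lemmas are proved in Appendices B–D.

**Lemma 1.** *Suppose $\|\ell_i^{(s)}\|_\infty\le w_i^{(s)}$ and $w_i^{(s)}$ is nondecreasing in $s$. Then the regret of rule (1) against any point of $\Omega$ is at most $\frac32\sqrt{Lh}\sum_iw_i^{(L)}$.*

**Lemma 2.** *Run Steps 1–3 with any groups satisfying $\sum_C|C|\le n^2$. If no message is late, then for every $x\in S$ and all $i\in C$,*
$$\sum_{t,j}\big(\langle f_j^{(t)},\mu_j^{(t)}\rangle-f_j^{(t)}(x_j)\big)\le n\big(\tfrac32\sqrt{Th}+1\big),\qquad Q_{Ci}^{(T)}=O\big(\sqrt{\theta_CT}\log(nT)\big).$$

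**Lemma 3.** *In an ordered instance, let $\nu$ be a distribution on $S_{\{i,j\}}$. For every $\xi\in(0,1)$, the $\xi$-quantiles of $\nu_i$ and $\nu_j$ form a pair in $S_{\{i,j\}}$.*

**Proof of Theorem 1.** A late message requires a directed link to fail throughout a window of $\theta_{\{i,j\}}$ slots. By a union bound, this has probability at most $n^2T(nT)^{-2}=1/T$. It contributes at most $2n$ to the expected regret and at most $1$ to each expected violation.

Outside this event, the distributions $\mu$ and $\nu$ are determined by the costs and do not depend on $\xi$. Thus $x_i^{(t)}$ has law $\mu_i^{(t)}$, and Lemma 2 gives the regret bound.

Let $C=\{i,j\}$ and $t>\theta_C$. The quantiles of $\mu_i^{(t)}$ and $\nu_{Ci}^{(t)}$ differ only if $\xi$ lies between their cumulative probabilities at some action. This has probability at most $|\mathcal X|\epsilon_{Ci}^{(t)}$. Lemma 3 therefore gives
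$$\mathbb E\,\mathrm{Vio}_{ij}\le1+\min\{\theta_C,T\}+|\mathcal X|\big(Q_{Ci}^{(T)}+Q_{Cj}^{(T)}\big).$$
Now apply Lemma 2 and $\min\{\theta_C,T\}\le\sqrt{\theta_CT}$. ∎

## III. Mutual Exclusion Scenario

### A. Preliminaries

**Fact 1** ([17]). *For every graph on $n\ge2$ vertices and every $\varepsilon\in(0,1]$, there is a random partition of the vertices that cuts each edge with probability at most $\varepsilon$, and in which vertices of the same part are within distance $O(\varepsilon^{-1}\log n)$.*

**Fact 2** (assignment testers, [14, Sec. 9]). *There is $\kappa\in(0,1]$ with the following property. For every satisfiable Boolean circuit of size $s$ with input $\omega$, there is a 3-CNF formula in $\omega$ and auxiliary variables, with $s^{O(1)}$ clauses, such that:*

- *every accepted input extends to a satisfying assignment;*
- *if $\omega$ has relative Hamming distance $\delta$ from the accepted inputs, every extension violates at least a fraction $\kappa\delta$ of the clauses.*

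The constant-size constraints of [14] are written here as 3-CNF formulas, which changes only the constants.

**Fact 3** (expanders, see [14], [15]). *There is $d_0$ such that, on any number of vertices, some graph of maximum degree at most $d_0$ has at least $|U|$ edges leaving every set $U$ of at most half the vertices.*

### B. Algorithm Development

Without an order, quantiles need not be compatible. We instead let larger groups sample jointly.

**Algorithm 2.** Use as groups the parts from Fact 1 with $\varepsilon=(qT)^{-1/3}$. Relay messages along shortest paths, repeating them $\lceil2q^{-1}\ln(nT)\rceil$ times on each hop. This allows $\theta_C=O(\varepsilon^{-1}q^{-1}\log^2(nT))$.

Run Steps 1–3 of Algorithm 1. With each plan, the leader also samples $y\sim\nu_C^{(t)}$ and sends $y_i$ to agent $i$. Given $y_i$, the agent samples its decision from a maximal coupling of $\nu_{Ci}^{(t)}$ and $\mu_i^{(t)}$. For $t\le\theta_C$, it samples directly from $\mu_i^{(t)}$.

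### C. Main Results

**Theorem 2.** *Let $qT\ge1$. On every instance, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}\le n\big(\tfrac32\sqrt{Th}+3\big),\qquad \mathbb E\,\mathrm{Vio}_{ij}=O\big(T^{2/3}q^{-1/3}\log^2(nT)\big)\quad\text{for all }(i,j)\in\mathcal E.$$

**Theorem 3** (classification). *For every $\Gamma$ there is a constant $c_0$ such that, whenever $qT\ge c_0$ and $N\ge T^{c_0}$,*
$$J_\Gamma(N,T,q)=\begin{cases}\Theta(\sqrt T)&\text{if $\Gamma$ is decoupled,}\\ \widetilde\Theta\big(\sqrt{T/q}\big)&\text{if $\Gamma$ is exclusion-free and not decoupled,}\\ \widetilde\Theta\big(T^{2/3}q^{-1/3}\big)&\text{if $\Gamma$ is exclusive.}\end{cases}$$
*Here $\widetilde\Theta$ hides powers of $\log(NT)$.*

**Remark 2.** No family has an exponent strictly between $1/2$ and $2/3$, even with perfect links. The lower bounds hold on networks of bounded degree, and they remain true if the worst edge violation is replaced by the total violation divided by $n$.

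**Remark 3.** For an exclusive family, Algorithm 2 already has $O(\sqrt T)$ regret per agent. By the lower bound, allowing regret almost as large as $T^{2/3}q^{-1/3}$ would improve its violation by at most logarithmic factors.

### D. Performance Analysis

**Proof of Theorem 2.** Condition on the partition and treat late messages as in Theorem 1. Each decision has law $\mu_i^{(t)}$, so Lemma 2 bounds the regret. For $t>\theta_C$, the decision differs from $y_i$ with probability $\epsilon_{Ci}^{(t)}$, and $y$ satisfies all constraints inside $C$. An edge inside $C$ thus has expected violation $O(\sqrt{\theta_CT}\log(nT))$. A cut edge has violation at most $T$. Hence
$$\mathbb E\,\mathrm{Vio}_{ij}\le\varepsilon T+O\big(\sqrt{T/(\varepsilon q)}\log^2(nT)\big),$$
and the choice of $\varepsilon$ completes the proof. ∎

For the lower bounds, a *Boolean system* is a satisfiable collection of equalities and 3-clauses on variables $z\in\{\pm1\}^m$. Each constraint involves distinct variables, and each variable occurs in at most $d=d_0+2$ constraints. Let $\mathrm{bad}(z)$ count the violated constraints. Distances are measured in the graph joining variables that share a constraint. The next three lemmas are proved in Appendices E–G.

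**Lemma 4.** *Take a Boolean system on $m$ variables. Suppose that $\Gamma$ is exclusive, or that $\Gamma$ is not decoupled and the system has only equalities. Then there is an instance with $O(m)$ agents and maximum degree at most $\Delta$ in which each variable is assigned to its own agent. There are also a map $\mathcal X\to\{\pm1\}$ that reads an assignment $z(x)$ from these agents, a function $c(x)=\sum_ic_i(x_i)$ with $|c_i|\le1/2$, and a number $c^*$, such that:*

*(a) every satisfying assignment equals $z(x)$ for some $x\in S$ with $c(x)=c^*$;*

*(b) $c(x)+\sum_{(i,j)\in\mathcal E}g_{ij}(x_i,x_j)\ge c^*+\gamma\,\mathrm{bad}(z(x))$ for every $x\in\mathcal X^n$;*

*(c) distances between these agents are at least the distances between their variables.*

*The constants $\Delta$ and $\gamma>0$ depend only on $\Gamma$.*

**Lemma 5.** *Let $K$ be a sufficiently large power of two and $r=\lceil\sqrt{2K\ln(16K)}\rceil$. There are $M=K^{O(1)}$ and a Boolean system on at most $8Mr$ variables, with two sets of variables $Y,Z$ at distance at least $r$. There are linear forms $\Lambda_1,\dots,\Lambda_K$ in the variables of $Y$, with coefficients in $\{0,\pm1\}$, and $\pm1$-valued functions $\psi_1,\dots,\psi_K$ of the variables of $Z$, such that:*

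*(a) for at least $7/8$ of all $\sigma\in\{\pm1\}^K$, some satisfying assignment has $\Lambda_k=M\sigma_k/2$ for all $k$;*

*(b) $|\Lambda_k(z)-M\psi_k(z)/2|\le20\,\mathrm{bad}(z)/\kappa$ for all $z$ and $k$.*

**Lemma 6.** *Suppose the degrees are at most $\Delta$ and every packet is delivered with probability exactly $q$. Consider a block of at most $D$ slots, where $qD\le r/(6\Delta)$. Let $\sigma$ be an independent fair sign that, up to the end of the block, affects only the costs of a set $Y$ of agents during the block. Let $\psi\in[-1,1]$ be a function of decisions made during the block at distance at least $r$ from $Y$. Then $\mathbb E[\sigma\psi]\le n2^{-r}$.*

**Proof of Theorem 3.** If $\Gamma$ is decoupled, then $S=\prod_iS_i$, and each agent can run (1) alone without any violation. The classical $\Omega(\sqrt T)$ bound for a single agent with two actions matches this. The other upper bounds follow from Proposition 1 and Theorems 1 and 2. For the remaining lower bounds, set every $p_{ij}=1-q$.

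*Exclusive families.* Let $K$ be the least power of two with $K^{3/2}\ge12\Delta qT$. Apply Lemma 4 to the system of Lemma 5. For large enough $c_0$, we have $n=O(Mr)\le T^{c_0}$ and $n2^{-r}\le1/4$.

Split the horizon into $K$ consecutive blocks of at most $D=\lceil T/K\rceil$ slots. Then
$$qD\le\sqrt K/(12\Delta)+1\le r/(6\Delta).$$
Draw $\sigma\in\{\pm1\}^K$ uniformly and put $\beta=\min\{1/2,\gamma\kappa/20\}$. During block $k$, use the total cost
$$f^{(t)}(x)=c(x)-\beta\sigma_k\Lambda_k(z(x)).\tag{2}$$
This is a sum of local costs with values in $[-1,1]$. By Lemmas 4(b) and 5(b), every $x$ satisfies
$$f^{(t)}(x)+\sum_{(i,j)\in\mathcal E}g_{ij}(x_i,x_j)\ge c^*-\frac{\beta M}{2}\sigma_k\psi_k(z(x)).$$
Lemma 6 then shows that every algorithm has
$$\mathbb E\Big[\sum_tf^{(t)}(x^{(t)})+\sum_{(i,j)\in\mathcal E}\mathrm{Vio}_{ij}\Big]\ge Tc^*-\frac{\beta MT}{2}\,n2^{-r}.\tag{3}$$

By Lemmas 4(a) and 5(a), with probability at least $7/8$ some feasible decision costs $c^*-\beta M/2$ in every slot. Otherwise, by Lemma 5(b), any satisfying assignment gives a feasible decision costing at most $c^*+\beta M/2$ per slot. The expected cost of the benchmark is therefore at most $Tc^*-\frac38\beta MT$. Subtracting this from (3) yields
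$$\mathbb E\Big[\mathrm{Reg}+\sum_{(i,j)\in\mathcal E}\mathrm{Vio}_{ij}\Big]\ge\frac{\beta MT}{4}.$$
The same inequality holds for some fixed $\sigma$, and for that cost sequence the left side is at most $(1+\Delta)nJ$. Hence
$$J=\Omega(T/r)=\Omega\Big(T^{2/3}q^{-1/3}\big/\sqrt{\log T}\Big).$$

*Families that are not decoupled.* Apply Lemma 4 to the system $z_0=z_1=\dots=z_r$. Choose $r=\Theta(\log T)$ so that $r\ge6\Delta$ and $n2^{-r}\le1/T$. The inequality in Lemma 5(b) holds with $M=2$, $\Lambda_k=z_0$ and $\psi_k=z_r$.

Use the costs (2) with independent signs on blocks of length $D=\lfloor1/q\rfloor$, the last block possibly shorter. Then (3) holds, and its right side is at least $Tc^*-\beta$.

The benchmark can choose either sign for $z_0$. There are at least $T/(2D)$ full blocks, so by Khintchine's inequality its expected cost is at most $Tc^*-\beta\sqrt{DT}/2$. Since $n=O(\log T)$, we obtain $J=\Omega(\sqrt{T/q}/\log T)$. ∎

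## IV. Examples

The results are worst-case statements, so in place of simulations we classify discrete versions of the constraints discussed in [1].

### A. Similarity Constraints

**Corollary 1.** *Let $R$ be reflexive and symmetric. Then $\{R\}$ is exclusion-free if and only if there is $\varphi:\mathcal X\to\mathbb R$ with*
$$R=\{(a,b):|\varphi(a)-\varphi(b)|\le1\}.$$

*Proof.* Given $\varphi$, order $\mathcal X$ by its values, breaking ties arbitrarily. Then $R$, and hence every feasible set, is closed under coordinatewise minimum and maximum. A sum of one-variable costs satisfies $c(x\wedge y)+c(x\vee y)=c(x)+c(y)$, so every expressible relation has the same closure property. Mutual exclusion does not have it.

Conversely, apply Proposition 1 to a single edge between agents 1 and 2. The actions $b$ with $(a,b)\in R$ correspond to the elements of the chain $\{2\}\times\mathcal X$ that are incomparable with $(1,a)$. By transitivity they form an interval, and by reflexivity this interval contains $a$. In this order, therefore, $a<b<c$ and $(a,c)\in R$ imply $(a,b),(b,c)\in R$. Roberts [18] proved that a finite graph has such an order exactly when it is a unit interval graph, which gives $\varphi$. ∎

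Thus $\|x_i-x_j\|\le1$ has exponent $1/2$ on every finite subset of the line. On the four corners of the unit square it has exponent $2/3$, because the 4-cycle is not an interval graph.

### B. Budget and Separation Constraints

On $\{0,1\}$, the budget $x_i+x_j\le1$ is mutual exclusion itself, so its exponent is $2/3$. On a bipartite network, however, its conflict graph is bipartite and hence transitively orientable, and Theorem 1 applies.

The separation constraint $|x_i-x_j|\ge1$ on $\{0,1,2\}$ is also exclusive. Take a path of four agents, restrict the ends to $\{0,1\}$, and restrict the middle agents to $\{1,2\}$. The ends can then take every pair except $(1,1)$.

## V. Conclusions

We have determined, up to logarithmic factors, the minimax performance of decentralized multi-task online optimization under random link failures for every family of pairwise constraints on a finite set. The exponent of $T$ is $2/3$ if the family expresses mutual exclusion and $1/2$ otherwise. Our algorithms use larger packets than those of [1], and Algorithm 2 is not computationally efficient. The classification for continuous decision sets, and for violations that may cancel over time, remains open.

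## Appendix

### A. Proof of Proposition 1

Regard each edge of a graph as two opposite arcs. If $v$ and $v'$ are nonadjacent, the arcs $(u,v)$ and $(u,v')$ *force* each other, as do $(v,u)$ and $(v',u)$. Forcing generates an equivalence relation on arcs. A graph is transitively orientable if and only if no class contains both an arc and its reverse [19, Ch. 5].

Suppose that some instance is not ordered. Its conflict graph then has a class $\mathcal K$ containing an arc and its reverse, so $\mathcal K$ is closed under reversal. We construct mutual exclusion in three steps.

*Step 1: $\mathcal K$ contains the arcs of an induced path on four vertices.* Call a vertex set co-connected if it is connected in the complement graph. Starting from the two endpoints of an arc in $\mathcal K$, grow a maximal pair $U,V$ of disjoint co-connected sets with all edges between them. Moving one endpoint at a time along non-edges shows that $U\times V\subseteq\mathcal K$.

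Since $U\times V$ is not closed under reversal, one of its arcs forces an arc outside it. By symmetry, suppose $(u,v)$ forces $(u,w)$ with $w\notin V$. Then $w$ is adjacent to $u$ and not to $v$, so $w\notin U$. The set $V\cup\{w\}$ is co-connected, so by maximality $w$ has a non-neighbor in $U$.

Because $U$ is co-connected, it contains nonadjacent $u_1,u_2$ such that $w$ is adjacent to $u_1$ and not to $u_2$. Then $w,u_1,v,u_2$ is an induced path. Rename it $v_0,v_1,v_2,v_3$. Its middle arc lies in $\mathcal K$ and forces arcs on the other two edges, so all six of its arcs lie in $\mathcal K$.

*Step 2: labels.* A *switch* is an ordered pair of distinct actions. Write $(a,a')\equiv(b,b')$ if the two switches are equal or if the relation $\{(a,b),(a',b')\}$ is expressible. By (E1) and (E3), this is an equivalence relation.

Take an arc $(u,v)$ with $u=(i,a)$ and $v=(j,b)$. Choose $x\in S$ containing $u$ and $x'\in S$ containing $v$. Then $x'_i\ne a$ and $x_j\ne b$, and we claim that
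$$(a,x'_i)\equiv(x_j,b).\tag{4}$$
If $i=j$, both sides equal $(a,b)$. Otherwise, restrict $S_{\{i,j\}}$ to $\{a,x'_i\}\times\{x_j,b\}$, and maximize how many of $u,v$ are contained. As $(a,b)\notin S_{\{i,j\}}$, exactly the tuples $(a,x_j)$ and $(x'_i,b)$ remain. This proves (4).

The left side of (4) does not depend on $x$, and the right side does not depend on $x'$. Their common class therefore depends only on the arc, and we call it the arc's *label*.

If $(u,v)$ forces $(u,v')$, choose $x'$ containing both $v$ and $v'$. The left side of (4) shows that the two labels agree. The other kind of forcing is handled by the right side. Thus all arcs in $\mathcal K$ have the same label.

*Step 3: exclusion.* Write $v_0=(i,a)$ and $v_3=(j,b)$. These vertices are distinct and nonadjacent, so $i\ne j$. Keep the points of $S$ that contain as many of $v_0,\dots,v_3$ as possible. They are the points containing $\{v_0,v_2\}$, $\{v_1,v_3\}$ or $\{v_0,v_3\}$, and all three kinds exist. In particular, each of them has $x_i=a$ or $x_j=b$.

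A point of the first kind has $x_j=b'$ for some $b'\ne b$. A point of the second kind has $x_i=a'$ for some $a'\ne a$. Projecting onto $(i,j)$ and restricting to $\{a,a'\}\times\{b,b'\}$ expresses
$$\{(a,b),(a,b'),(a',b)\}.$$
The switch $(a,a')$ represents the label of $(v_0,v_1)$, and $(b,b')$ represents the label of $(v_3,v_2)$. Both arcs lie in $\mathcal K$, so $(b,b')\equiv(a,a')$. Composing with this equivalence expresses $\{(a,a),(a,a'),(a',a)\}$. Hence $\Gamma$ is exclusive. ∎

### B. Proof of Lemma 1

Let $F_s$ be the objective in (1), with $w_i^{(L+1)}=w_i^{(L)}$. Put $k_i^{(s)}=w_i^{(s)}\sqrt{L/h}$ and $\ell^{(s)}(\nu)=\sum_i\langle\ell_i^{(s)},\nu_i\rangle$. Relative entropy is 1-strongly convex in the $\ell_1$ norm, so
$$F_s(\nu)\ge\min F_s+\sum_i\frac{k_i^{(s)}}2\|\nu_i-\nu_i^{(s)}\|_1^2.$$
The bounds are nondecreasing, so $F_{s+1}\ge F_s+\ell^{(s)}$. Hölder's inequality and completion of squares give
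$$\min F_{s+1}\ge\min F_s+\ell^{(s)}(\nu^{(s)})-\tfrac12\sqrt{h/L}\sum_iw_i^{(s)}.$$
Sum over $s$ and use $\min F_1\ge0$. Finally, bound $\min F_{L+1}$ by its value at the comparator's point mass, each marginal of which has relative entropy $h$. ∎

### C. Proof of Lemma 2

Over $2\theta_C$ slots, $Q_{Ci}$ grows by at most $\min\{2\theta_C,T\}\le B_C/2$. Hence $\lambda_{Ci}$ grows by a factor less than $2$, and the bounds in Steps 1 and 2 satisfy the hypotheses of Lemma 1.

Apply that lemma to each agent with comparator $x_i$, and to each leader's copies with comparator $x_C$. By the Cauchy–Schwarz inequality, the square roots of the lengths of one leader's copies sum to at most $\sqrt{2\theta_CT}$. Writing $E_{Ci}=\exp(Q_{Ci}^{(T)}/B_C)$, the sum of all these regrets is at most
$$\tfrac32n\sqrt{Th}+\sum_{C,i}6\sqrt{2\theta_CTh}\,\lambda_{Ci}^{(T)}=\tfrac32n\sqrt{Th}+\frac1{2n}\sum_{C,i}E_{Ci}.$$

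Let $\overline{\mathrm{Reg}}$ be the left side of the first inequality in the lemma. The charges $\pm\pi_{Ci}^{(t)}$ cancel at the comparator, and $\langle\pi_{Ci}^{(t)},\mu_i^{(t)}-\nu_{Ci}^{(t)}\rangle=\lambda_{Ci}^{(t)}\epsilon_{Ci}^{(t)}$. The same sum of regrets therefore equals
$$\overline{\mathrm{Reg}}+\sum_{C,i,t}\lambda_{Ci}^{(t)}\epsilon_{Ci}^{(t)}\ \ge\ \overline{\mathrm{Reg}}+\frac1n\sum_{C,i}(E_{Ci}-1),$$
where we used $e^y-e^{y'}\le e^y(y-y')$. There are at most $n^2$ pairs $(C,i)$, so
$$\overline{\mathrm{Reg}}+\frac1{2n}\sum_{C,i}E_{Ci}\le n\big(\tfrac32\sqrt{Th}+1\big).$$
This proves the first claim. Since $\overline{\mathrm{Reg}}\ge-2nT$, it also gives $E_{Ci}=O(n^2T)$, and taking logarithms proves the second. ∎

### D. Proof of Lemma 3

Let $a,b$ be the two quantiles, and suppose $(a,b)\notin S_{\{i,j\}}$. Then $(i,a)$ and $(j,b)$ are adjacent, say $(i,a)\prec(j,b)$. Under $\nu$, the event $x_i\le a$ has probability at least $\xi$, and the event $x_j\ge b$ has probability greater than $1-\xi$. Some $(a',b')\in S_{\{i,j\}}$ thus lies in both events. Then
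$$(i,a')\preceq(i,a)\prec(j,b)\preceq(j,b').$$
By transitivity, $(i,a')$ and $(j,b')$ are adjacent, a contradiction. ∎

### E. Proof of Lemma 4

Suppose $\Gamma$ is exclusive. Call the two actions false and true, so that "not both true" is expressible. Maximizing the number of true variables gives inequality, and two inequalities in series give equality.

Imposing exclusion on all pairs among $y_1,y_2,y_3$ and maximizing again gives "exactly one is true". Adding exclusion between each $y_k$ and $z_k$, and then projecting, gives the clause "some $z_k$ is false". The other clauses are obtained by attaching inequalities.

If $\Gamma$ is merely not decoupled, some relation contains $(a,b')$ and $(a',b)$ but not $(a,b)$. By (E2), the relation $\{(a,b'),(a',b)\}$ is expressible. Two copies sharing their second variable express equality on $\{a,a'\}$. In this case we call $a$ and $a'$ false and true.

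Read the true action as $+1$ and every other action as $-1$. Fix one gadget for each type of Boolean constraint, scaled so that $\sum_i\|c_i\|_\infty\le1/(4d)$. Replace each constraint by a copy of its gadget, sharing only terminals. Let $c$ be the sum of the gadget costs and $c^*$ the sum of their feasible minima. Each agent and each edge belongs to at most $d$ gadgets. This gives the bounds on size, degree and costs. Parts (a) and (c) hold by construction.

For (b), associate with each gadget its cost, minus its feasible minimum, plus $1/d$ times the number of its violated edges. This quantity is zero at a feasible minimizer, positive at any other feasible point, and at least $1/(2d)$ at an infeasible point. There are finitely many gadget types and assignments, so it is at least some $\gamma>0$ whenever the corresponding Boolean constraint is violated. Summing over the gadgets proves (b). ∎

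### F. Proof of Lemma 5

*Encoding.* Let $H$ be a $K\times K$ Hadamard matrix, so that $H^{\mathsf T}H=KI$. Call $\sigma$ *admissible* if $\|H\sigma\|_\infty\le r$. By Hoeffding's inequality, the fraction of inadmissible vectors is at most $2Ke^{-r^2/(2K)}\le1/8$.

Encode an admissible $\sigma$ as a word $\omega(\sigma)$ of $4rK$ signs.

- The first half has $K$ segments of length $2r$. Segment $l$ consists of $r+(H\sigma)_l$ plus signs followed by minus signs, so its sum is $2(H\sigma)_l$.
- The second half encodes $\sigma$ in a binary linear code of length $2rK$ and relative distance at least $1/4$. Such a code exists by the Gilbert–Varshamov bound.

Distinct words differ in at least $1/8$ of their positions. A circuit of size $K^{O(1)}$ recognizes the words: it recovers $\sigma$ from the first half, checks admissibility, and re-encodes. Apply Fact 2 to this circuit, and repeat all clauses equally often so that their number $M$ is divisible by $4rK$.

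*One module.* Give every occurrence of a variable in a clause its own copy. Give each input variable $M/(4rK)$ further copies, called *ports*. Join the copies of each variable by equalities along an expander from Fact 3. The module has at most $4M$ variables, of which $M$ are ports. Let $P(\sigma)$ be the port pattern corresponding to $\omega(\sigma)$.

Suppose an assignment violates $e$ equalities and $e'$ clauses in the module. By expansion, at most $e$ copies disagree with the majority value of their variable. The majority assignment therefore violates at most $e+e'$ clauses. By Fact 2, its input is within relative distance $(e+e')/(\kappa M)$ of some $\omega(\sigma)$. The actual ports thus differ from $P(\sigma)$ in at most
$$e+(e+e')/\kappa\le2(e+e')/\kappa\tag{5}$$
positions.

Let $A_k$ be the linear form that gives coefficient $H_{lk}$ to the ports of segment $l$, and coefficient zero to the ports of the second half. Then
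$$A_k(P(\sigma))=\frac{M}{4rK}\sum_lH_{lk}\cdot2(H\sigma)_l=\frac{M\sigma_k}{2r}.\tag{6}$$

*The chain.* Place $2r$ modules in a row, and join corresponding ports of consecutive modules by equalities. Let $Y$ consist of the ports of the first $r$ modules, and let $Z$ consist of the ports of the last module. Their distance is at least $r$. Let $\Lambda_k$ be the sum of $A_k$ over the first $r$ modules. Placing a satisfying extension of $\omega(\sigma)$ in every module and using (6) proves (a).

For an arbitrary assignment $z$, let $P(\hat\sigma^j)$ be a pattern nearest to the ports of module $j$, with ties broken by a fixed rule. Let $\delta_j$ be its Hamming distance from those ports, and set $\psi_k=\hat\sigma^{2r}_k$. If $b$ equalities between modules are violated, then (5) gives
$$b+\sum_j\delta_j\le2\,\mathrm{bad}(z)/\kappa.$$
Changing one port changes $A_k$ by at most $2$, so (6) implies
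$$\Big|\Lambda_k(z)-\frac M{2r}\sum_{j\le r}\hat\sigma_k^j\Big|\le4\,\mathrm{bad}(z)/\kappa.$$

If all the $\hat\sigma^j$ are equal, this proves (b). Otherwise two consecutive ones differ, and
$$M/8\le\delta_j+\delta_{j+1}+b\le2\,\mathrm{bad}(z)/\kappa.$$
Replacing $\frac M{2r}\sum_{j\le r}\hat\sigma^j_k$ by $M\psi_k/2$ then adds an error of at most $M\le16\,\mathrm{bad}(z)/\kappa$. This proves (b) in all cases. ∎

### G. Proof of Lemma 6

Consider the event that some walk of $r$ edges is traversed by delivered packets in strictly increasing slots of the block. Its probability is at most
$$n\Delta^r\binom Dr q^r\le n\Big(\frac{e\Delta qD}{r}\Big)^r\le n2^{-r}.$$
This event depends only on the link outcomes. Condition on link outcomes outside it, on the algorithm's randomness, and on all other randomness in the costs. No chain of packets sent during the block leads from $Y$ to an agent at distance at least $r$. Hence $\psi$ is the same for both values of $\sigma$, and the conditional mean of $\sigma\psi$ is zero. On the event itself, $\sigma\psi\le1$. ∎
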